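\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\las}{\mathrm{las}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Short proofs of convergence and strong duality for the Lasserre hierarchy of a packing graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Laat and Vallentin extended Lasserre's hierarchy to compact topological packing graphs. They proved that it reaches the independence number after finitely many steps and that no step has a duality gap. We give short, self-contained proofs of both theorems. Convergence follows by counting the tuples with a given set of entries and iterating the Cauchy--Schwarz inequality. Strong duality follows from an identity with three squares and the Hahn--Banach theorem.
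\end{abstract}

\section{Introduction}

\subsection{Packing problems and packing graphs}

A packing of equal caps on a sphere is an independent set in an infinite graph: The vertices are the possible centers, and two centers are adjacent when their caps overlap. The size of a best packing is the \emph{independence number} $\alpha(G)$, the largest cardinality of a set of pairwise nonadjacent vertices. For finite graphs this number can be bounded, and eventually computed, by Lasserre's semidefinite programming hierarchy \cite{Lasserre,Laurent}. De Laat and Vallentin \cite{LV} carried the hierarchy over to the following class of graphs.

\begin{definition}
A \emph{compact topological packing graph} is a graph $G=(V,E)$ on a nonempty compact Hausdorff space $V$ in which every finite clique lies in a clique that is open in $V$.
\end{definition}

Finitely many open cliques cover $V$, so $\alpha(G)$ is finite.

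\subsection{The generalized hierarchy}

We recall the definitions from \cite{LV}. For an integer $t\geq 1$, let $I_t$ and $I_{=t}$ consist of the independent sets with at most $t$ and with exactly $t$ elements. The nonempty subsets of $V$ with at most $t$ elements carry the quotient topology of the map
\[
q(v_1,\ldots,v_t)=\{v_1,\ldots,v_t\},\qquad v\in V^t.
\]
The empty set is added as an isolated point, and $I_t$ gets the subspace topology.

We write $\Ccal(X)$ for the continuous real functions on a compact Hausdorff space $X$, and $\mathcal M(X)_{\geq 0}$ for the positive Radon measures on $X$. These measures are finite. The cone $\Ccal(I_t\times I_t)_{\succeq 0}$ of \emph{positive definite kernels} consists of the continuous symmetric kernels all of whose finite principal submatrices are positive semidefinite. We abbreviate membership by $K\succeq 0$. For $K\in\Ccal(I_t\times I_t)$ put
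\[
A_tK(S)=\sum_{J,J'\in I_t\,:\,J\cup J'=S}K(J,J'),\qquad S\in I_{2t}.
\]

\begin{definition}
The $t$-th step of the hierarchy and its dual are
\begin{align*}
\las_t(G)&=\sup\big\{\lambda(I_{=1}) : \lambda\in\mathcal M(I_{2t})_{\geq0},\ \lambda(\{\emptyset\})=1,\\
&\hspace{8em}\lambda(A_tK)\geq 0\text{ for all }K\succeq 0\big\},\\
\las_t(G)^*&=\inf\big\{K(\emptyset,\emptyset) : K\succeq 0,\ A_tK\leq -1_{I_{=1}}\text{ on }I_{2t}\setminus\{\emptyset\}\big\}.
\end{align*}
\end{definition}

The last condition on $\lambda$ spells out the condition $A_t^*\lambda\in\mathcal M(I_t\times I_t)_{\succeq0}$ of \cite{LV}. Section~\ref{sec:topology} contains the topological facts that make these programs well defined. We then prove the two main theorems of \cite{LV}, independently of each other. Section~\ref{sec:duality} treats strong duality:

\begin{theorem}[de Laat, Vallentin]\label{thm:duality}
If $G$ is a compact topological packing graph and $t\geq1$, then $\las_t(G)=\las_t(G)^*$. This value is finite, and the supremum in $\las_t(G)$ is attained.
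\end{theorem}

Section~\ref{sec:convergence} treats convergence:

\begin{theorem}[de Laat, Vallentin]\label{thm:convergence}
If $G$ is a compact topological packing graph, then $\las_t(G)=\alpha(G)$ for all $t\geq\alpha(G)$.
\end{theorem}

Both proofs use only the kernels $f\otimes f\succeq0$ and their finite sums. For $f,g\in\Ccal(I_t)$ we therefore write
\[
(f*g)(S)=A_t(f\otimes g)(S)=\sum_{J,J'\in I_t\,:\,J\cup J'=S}f(J)g(J').
\]
This product is bilinear and commutative. Let $e$ be the indicator function of $\{\emptyset\}$. Then $e*f=f$, where functions on $I_t$ are extended by zero to $I_{2t}$. A feasible measure $\lambda$ satisfies $\lambda(e)=1$ and $\lambda(f*f)\geq0$.

\subsection{Proofs in the literature}

The proof of Theorem~\ref{thm:convergence} in \cite{LV} is modeled on Laurent's proof for finite graphs \cite{Laurent}. Using inclusion-exclusion and vector valued integrals, it represents a feasible measure as a signed mixture of the measures that come from independent sets. It then shows that the mixing measure is positive. This also describes the feasible region of the last step, which we neither need nor reprove.

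The work closest to ours is that of Bekker and Oliveira \cite{BO}; see also \cite{BKOV} and \cite[Chapter~7]{Bekker}. They prove convergence of the $k$-point bound, a weaker hierarchy. The counting functions $N_k$ of Section~\ref{sec:convergence}, and the log-convexity of their integrals, are taken from \cite[Section~5]{BO}. There they serve to construct a feasible solution of a further hierarchy, due to Kuryatnikova and Vera \cite{KV}. Its convergence rests in turn on an approximation theorem for copositive kernels and on the copositive formulation of $\alpha(G)$ by Dobre, D\"ur, Frerick, and Vallentin \cite{DDFV}. Our observation is that the trivial bound $N_k\leq\alpha(G)^k$ finishes the proof directly, so that neither a representing measure nor copositivity is needed. The device of squaring repeatedly and then taking roots is classical for positive definite functions on semigroups \cite[Chapter~4]{BCR}.

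Theorem~\ref{thm:duality} is proved in \cite{LV}, and generalized in \cite{Laat}, by showing that a certain cone of measures is weak* closed. This takes the surjectivity of $A_t$, a lemma on the intersection of two cones, and two theorems of Klee and Dieudonn\'e on locally compact cones. Finiteness is obtained separately, through the $\vartheta'$-number. We replace these steps by one explicit strictly feasible kernel. That such a kernel closes the duality gap is Slater's principle; Josz and Henrion \cite{JH} use this principle for Lasserre's hierarchy in polynomial optimization. The fact that two distinct nearby independent sets never have an independent union appears in the corrected proof of Lemma~5 in the arXiv version of \cite{LV}. The product $*$ appears in \cite[Remark~1]{LV} and, without truncation, in the theory of point processes \cite{KK}.

\section{Topology of the spaces of independent sets}\label{sec:topology}

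From now on $G=(V,E)$ is a compact topological packing graph. The facts in this section are known, see \cite[Sections~2 and~3]{LV} and, for the continuity argument, \cite[Theorem~3.1]{BO}. We include proofs to keep the paper self-contained.

If $W\subseteq V$ is open, then the families
\begin{equation}\label{eq:open}
\{J\in I_t:J\subseteq W\}\quad\text{and}\quad\{J\in I_t:J\cap W\neq\emptyset\}
\end{equation}
are open in $I_t$, because the corresponding conditions on tuples define open subsets of $V^t$.

\begin{lemma}\label{lem:local}
Every $S\in I_t$ has an open neighborhood $U_S$ such that all members of $U_S$ have cardinality $|S|$ and no two distinct members have an independent union. In particular, every function of the cardinality is continuous on $I_t$.
\end{lemma}

\begin{proof}
Since $V$ is Hausdorff, there are pairwise disjoint open cliques $C_x\ni x$ for $x\in S$. Let $U_S$ consist of the $J\in I_t$ that lie in the union of these cliques and meet each of them. It is a finite intersection of families \eqref{eq:open}, hence open. An independent set that lies in this union and meets each $C_x$ has exactly $|S|$ elements. This applies to $J,J'\in U_S$. If $J\cup J'$ is independent, it also applies to $J\cup J'$, and then $J=J'$.
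\end{proof}

\begin{lemma}\label{lem:welldefined}
The space $I_t$ is compact and Hausdorff, and $A_tK$ is continuous for every $K\in\Ccal(I_t\times I_t)$.
\end{lemma}

\begin{proof}
Let $S,S'\in I_t$ and $x\in S\setminus S'$. Choose disjoint open sets $W\ni x$ and $W'\supseteq S'$. The sets meeting $W$ and the sets contained in $W'$ form disjoint neighborhoods of $S$ and $S'$. So $I_t$ is Hausdorff.

The adjacent pairs form an open subset of $V^2$, namely the union of the sets $C\times C$ over all open cliques $C$, with the diagonal removed. Hence $X_t=q^{-1}(I_t)$ is closed in $V^t$, and $I_t=q(X_t)\cup\{\emptyset\}$ is compact.

The continuous surjection $q\colon X_{2t}\to I_{2t}\setminus\{\emptyset\}$ of compact Hausdorff spaces is a quotient map. It therefore remains to show that $(A_tK)\circ q$ is continuous at each $v\in X_{2t}$. Choose pairwise disjoint open cliques around the distinct entries of $v$. For $v'\in X_{2t}$ near $v$, each $v'_i$ lies in the clique chosen for $v_i$, so $v'_i=v'_j$ exactly when $v_i=v_j$. Let $P$ be a set of indices that selects each distinct entry of $v$ once. For such $v'$ we have
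\[
A_tK(q(v'))=\sum_{\substack{B\cup B'=P\\ |B|,|B'|\leq t}}K\big(\{v'_i:i\in B\},\{v'_i:i\in B'\}\big),
\]
and every summand is continuous in $v'$.
\end{proof}

\section{Duality theory}\label{sec:duality}

\subsection{A strictly feasible kernel}

For $x,y\in\{0,1\}$ the inequality $xy\leq 1$ has the certificate
\[
2(1-xy)=(1-x)^2+(1-y)^2+(x-y)^2.
\]
We sum this certificate over a partition of unity.

\begin{lemma}\label{lem:slater}
There are $K_0\in\Ccal(I_t\times I_t)_{\succeq0}$ and $c\in\R$ such that $A_tK_0\leq ce-1$ on $I_{2t}$.
\end{lemma}

\begin{proof}
Since $I_t$ is compact and Hausdorff, there are continuous functions $\varphi_1,\ldots,\varphi_n\colon I_t\to[0,1]$ that sum to the constant function $\one$ on $I_t$, each vanishing outside one of the neighborhoods from Lemma~\ref{lem:local}. By that lemma, only a term with $J=J'=S$ can contribute to $(\varphi_i*\varphi_i)(S)$. So $\varphi_i*\varphi_i=\varphi_i^2\leq\varphi_i$. Write $f^{\otimes2}=f\otimes f$ and set
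\[
K_{ij}=\tfrac12\big((e-\varphi_i)^{\otimes2}+(e-\varphi_j)^{\otimes2}+(\varphi_i-\varphi_j)^{\otimes2}\big)\succeq0.
\]
Expanding the squares gives
\[
A_tK_{ij}=e-\varphi_i*\varphi_j+(\varphi_i*\varphi_i-\varphi_i)+(\varphi_j*\varphi_j-\varphi_j)\leq e-\varphi_i*\varphi_j.
\]
Hence $K_0=\sum_{i,j=1}^nK_{ij}$ satisfies $A_tK_0\leq n^2e-\one*\one$. Finally $\one*\one\geq1$, because every set in $I_{2t}$ is a union of two sets in $I_t$.
\end{proof}

\subsection{Strong duality; Proof of Theorem~\ref{thm:duality}}

We use two textbook results. The Hahn--Banach theorem says that if $p$ is a real-valued sublinear function on a real vector space and $u$ is a vector, then there is a linear functional $\lambda\leq p$ with $\lambda(u)=p(u)$. The Riesz representation theorem says that, for $X$ compact and Hausdorff, a linear functional on $\Ccal(X)$ that is nonnegative on nonnegative functions is given by a positive Radon measure.

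\begin{proof}[Proof of Theorem~\ref{thm:duality}]
For $g\in\Ccal(I_{2t})$ define
\[
p(g)=\inf\{a\in\R: g+A_tK\leq ae\text{ for some }K\succeq0\}.
\]
Since $A_tK(\emptyset)=K(\emptyset,\emptyset)\geq0$, we have $p(g)\geq g(\emptyset)$. The choice $K=\|g\|_\infty K_0$, with $K_0$ from Lemma~\ref{lem:slater}, gives $p(g)\leq c\|g\|_\infty$. So $p$ is real-valued. It is sublinear because the positive definite kernels form a convex cone. For $u=1_{I_{=1}}$, which is continuous by Lemma~\ref{lem:local}, the definition reads $p(u)=\las_t(G)^*$.

Integrating $u+A_tK\leq ae$ against a feasible measure shows that its objective value is at most $a$. Hence $\las_t(G)\leq p(u)$.

Conversely, choose a linear functional $\lambda\leq p$ with $\lambda(u)=p(u)$. For $g\geq0$ and $K\succeq0$ we have $p(-g)\leq0$ and $p(-A_tK)\leq0$, so $\lambda(g)\geq0$ and $\lambda(A_tK)\geq0$. From $p(e)\leq1$ and $p(-e)\leq-1$ we get $\lambda(e)=1$. By the Riesz representation theorem, $\lambda$ is a feasible measure, and its objective value is $p(u)$.
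\end{proof}

\section{Convergence by counting tuples; Proof of Theorem~\ref{thm:convergence}}\label{sec:convergence}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Let $t\geq\alpha=\alpha(G)$. Then $I_t=I_{2t}$ is the space $I$ of all independent sets. For $S\in I$, the measure $\lambda=\sum_{R\subseteq S}\delta_R$ has objective value $|S|$. It is feasible because $\lambda(A_tK)=\sum_{J,J'\subseteq S}K(J,J')\geq0$ for $K\succeq0$. So $\las_t(G)\geq\alpha$.

For the other inequality define, for $k\geq1$ and $S\in I$,
\[
N_k(S)=\big|\{v\in V^k:\{v_1,\ldots,v_k\}=S\}\big|.
\]
This depends only on $|S|$, so $N_k$ is continuous by Lemma~\ref{lem:local}. We have
\begin{equation}\label{eq:count}
N_1=1_{I_{=1}},\qquad 0\leq N_k\leq\alpha^k,\qquad N_k*N_k=N_{2k}.
\end{equation}
For the last identity, cut a $2k$-tuple with set of entries $S$ into two halves, and sort by the sets of entries $J,J'$ of the halves. These satisfy $J\cup J'=S$, and they lie in $I_t$ because $t\geq\alpha$.

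Now let $\lambda$ be any feasible measure, and put $m_k=\lambda(N_k)\geq 0$. Then
\[
0\leq\lambda\big((N_k-m_ke)*(N_k-m_ke)\big)=m_{2k}-m_k^2.
\]
By induction, for every power of two $k$,
\[
m_1^k\leq m_k\leq\alpha^k\lambda(I).
\]
The mass $\lambda(I)$ is finite. Taking $k$-th roots and letting $k\to\infty$ gives $\lambda(I_{=1})=m_1\leq\alpha$.
\end{proof}

\section{Weighted graphs and $k$-point bounds}

The proofs of both theorems are now complete. The same arguments cover two variations.

\subsection{Weighted graphs}

Let $w\colon V\to\R_{\geq0}$ be continuous, and let $\alpha_w(G)$ be the supremum of $\sum_{x\in S}w(x)$ over the independent sets $S$. The weighted hierarchy of \cite{LV} replaces $1_{I_{=1}}$ by the function $u$ with $u(\{x\})=w(x)$ that vanishes outside $I_{=1}$. This function is continuous: The set $I_{=1}$ is open and closed, and $x\mapsto\{x\}$ is a continuous bijection from $V$ onto it, hence a homeomorphism.

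The proof of Theorem~\ref{thm:duality} applies to this $u$ without change. In the proof of Theorem~\ref{thm:convergence}, count each tuple with the weight $w(v_1)\cdots w(v_k)$. Then \eqref{eq:count} becomes
\[
N_1=u,\qquad 0\leq N_k(S)\leq\Big(\sum_{x\in S}w(x)\Big)^k\leq\alpha_w(G)^k,\qquad N_k*N_k=N_{2k}.
\]
By Lemma~\ref{lem:welldefined} and induction, $N_k$ is continuous when $k$ is a power of two. The rest of the proof is the same, so the weighted hierarchy equals $\alpha_w(G)$ for $t\geq\alpha(G)$.

\subsection{$k$-point bounds}

For $k\geq3$, the $k$-point bound $\Delta_k(G)$, as formulated in \cite{BO}, is the supremum of $\lambda(I_{=1})$ over all $\lambda\in\mathcal M(I_k)_{\geq0}$ with $\lambda(\{\emptyset\})=1$ and
\begin{equation}\label{eq:kpoint}
\int\sum_{\substack{J,J'\in I_1,\ Q\in I_{k-2}\\ J\cup J'\cup Q=S}}F(J,J',Q)\,d\lambda(S)\geq0
\end{equation}
for every $F\in\Ccal(I_1\times I_1\times I_{k-2})$ such that $F(\cdot,\cdot,Q)\succeq0$ for all $Q$. Its convergence can also be proved without copositivity.

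\begin{proposition}[Bekker, Oliveira]
If $k\geq\alpha(G)+2$, then $\Delta_k(G)=\alpha(G)$.
\end{proposition}

\begin{proof}
We use the notation of Section~\ref{sec:convergence} and put $N_0=e$. Here $I_{k-2}=I_k=I$. The measures $\sum_{R\subseteq S}\delta_R$ are again feasible, since for them the left side of \eqref{eq:kpoint} is a sum of entry sums of positive semidefinite matrices. So $\Delta_k(G)\geq\alpha$.

Let $\lambda$ be feasible and $j\geq0$. Take $F(J,J',Q)=f(J)f(J')N_j(Q)$ with $f=N_1-\alpha e$. By concatenating tuples, \eqref{eq:kpoint} becomes
\[
m_{j+2}-2\alpha m_{j+1}+\alpha^2m_j\geq0.
\]
So the sequence $m_j/\alpha^j$ is convex. It is bounded by $\lambda(I)$, and therefore nonincreasing. In particular $m_1/\alpha\leq m_0=1$.
\end{proof}

\end{document}
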